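\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\mb}{\mathbf}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}

\title{Phase Slips of Coupled Oscillators with Weak Stochastic Disturbances:\\ Universality and the Hardness of Finding the Vulnerable Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss of synchronization in a network of identical phase oscillators is studied, for weak Brownian disturbances with a uniform disturbance-damping ratio. In the nonlinear system the variance of the phase difference in a line grows linearly in time. An energy barrier gives the exponential order of the growth rate, and the line with the lowest barrier is the most vulnerable. On $n$ nodes, the variances of the linearized system determine the lowest barrier within a factor $6\sqrt n$. The main result is that a polynomial loss is unavoidable for efficient methods unless $\mathrm P=\mathrm{PSPACE}$. For an absolute constant $c>0$, it is PSPACE-hard to approximate the lowest barrier within a factor $n^c$, or to find a line whose barrier is within this factor of the lowest, even when all couplings equal one. There are also networks in which every nearly optimal route to a phase slip has length at least $2^{n^c}$. The proofs rest on a universality property: the cheapest slips need not split the network into two groups, and can form any prescribed integer lattice.
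\end{abstract}

\section{Introduction}\label{sec:intro}
Power grids and many other networked systems work only as long as their oscillators stay synchronized. Under persistent disturbances the phases fluctuate around the synchronous state, and occasionally some oscillators gain a full turn on the others. Such an event is called a phase slip. To protect a network one needs to know how rarely slips occur, and in which lines.

One approach is linearization. Xi, Wang, Cheng, Lin, van Schuppen and Zhang \cite{Xi} expressed the asymptotic variance of the linearized phase differences through the cycle space of the graph, and proposed it as a metric for the vulnerability of a line. Tyloo, Delabays and Jacquod \cite{Tyloo} derived a criterion for escape from the size of the linear fluctuations. A second approach studies the saddle points of the nonlinear system \cite{DeVille,Schafer,Hindes}. Hindes and Schwartz \cite{Hindes} described the slips of trees and of dense networks as separations of two groups of oscillators, and noted the difficulty of predicting them in general. The picture of two groups also underlies the cutset indices of power system stability \cite{BergenHill}. These works leave two questions. Is there an efficiently computable metric which finds the vulnerable lines of every network, at least approximately? Is it enough to examine separations into two groups?

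In this paper both questions are answered negatively, the first under the assumption $\mathrm P\ne\mathrm{PSPACE}$. We work with identical natural frequencies and a uniform disturbance-damping ratio, in the limit of weak disturbances on a fixed network. The exponential order of the slip rate of a line is then given by an energy barrier (Theorem~\ref{thm:rate}). The contributions are the following.
\begin{itemize}
\item[(i)] The variances of \cite{Xi} determine the lowest barrier within a factor $6\sqrt n$, and the order $\sqrt n$ is sharp for this estimate (Theorem~\ref{thm:bounds}).
\item[(ii)] Every subgroup of $\Z^\nu$ is the group of cheap slips of some network with unit couplings (Theorem~\ref{thm:universal}).
\item[(iii)] On networks with unit couplings, approximating the lowest barrier or the most vulnerable line within a factor $n^c$ is PSPACE-hard (Theorem~\ref{thm:hard}). Without any complexity assumption, all nearly optimal slip paths may have length at least $2^{n^c}$ (Theorem~\ref{thm:long}).
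\end{itemize}
The networks in (ii) and (iii) are specially constructed. They are not planar, their degrees are large, and the exponent $c$ is small.

The closest earlier hardness results known to us concern discrete landscapes. Middleton \cite{Middleton} proved that determining exact barriers to interface motion in disordered media is NP-complete. PSPACE-hardness of approximation for reconfiguration problems was proved in \cite{HO,GKMRW}. In those problems the disorder or the constraints can be designed. Here only the graph can be chosen, all couplings are attractive, and the square root of the energy is subadditive. Low paths can therefore be added to and subtracted from each other at a moderate cost, and a reduction has to withstand superpositions of polynomially many computations. For this purpose we use an encoding by polynomial power sums, decoded with a Hankel matrix. This technique is taken from the recent polynomial-factor NP-hardness proofs for lattice problems, see \cite{HairSahai,KudriaLuo}; as far as we know it originates in a 2026 manuscript of OpenAI on the closest vector problem. We prove the version that is needed. The new steps are its use along computations of exponential length, and the realization of lattices by oscillator networks.

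Section~\ref{sec:prelim} collects the preliminaries. The problem and the main results are stated in Section~\ref{sec:main} and illustrated by three networks in Section~\ref{sec:case}. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} contains concluding remarks.

\section{Preliminaries}\label{sec:prelim}
This section fixes the notation and recalls the facts used later.

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, the unit vectors are $\mb e_i$, and $\mb 1$ is the vector of ones. The length of a path in $\R^n$ is measured in the maximum norm. For a prime $q$, the field with $q$ elements is $\F_q$. We use B\'ezout's theorem in the following form: two coprime polynomials in $\F_q[X,Y]$ of total degree at most $d$ have at most $d^2$ common zeros.

PSPACE is the class of problems decidable with polynomial memory. It contains NP, and it does not change if nondeterminism is allowed \cite{Savitch}.

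\subsection{Graphs and Effective Resistances}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and $m$ lines. The line $e=(i,j)$ has strength $K_e=K_{ij}>0$, and $K_{ij}=0$ for nonadjacent nodes. We call $\mathcal G$ a \emph{unit network} if all $K_e=1$. Let $\mb C$ be the incidence matrix, $\mb R=\mathrm{diag}(K_e)$ and $\mb L=\mb C\mb R\mb C^\top$. The cycle space is $\ker\mb C$.

The strength of a cut is the sum of the strengths of its lines. Let $\lambda_{ij}$ be the least strength of a cut separating $i$ from $j$, and let $\lambda=\min_{i\ne j}\lambda_{ij}$. With the Moore--Penrose inverse $\mb L^\dagger$, put $\mb p_i=(\mb L^\dagger)^{1/2}\mb e_i$. The effective resistance is $r_{ij}=\|\mb p_i-\mb p_j\|^2$, written $r_e$ for a line $e=(i,j)$. The following facts are standard \cite[Chapters 2 and 4]{LP}.

\begin{lemma}\label{lem:res}
\begin{itemize}
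\item[(i)] The effective resistance is a metric, and it does not increase when the graph is enlarged. In the complete unit network on $t$ nodes it equals $2/t$.
\item[(ii)] For $f\in\mathbb C^n$ one has $|f_i-f_j|^2\le r_{ij}\sum_{(a,b)\in\mathcal E}K_{ab}|f_a-f_b|^2$.
\item[(iii)] The matrix $\sum_{(a,b)\in\mathcal E}K_{ab}(\mb p_a-\mb p_b)(\mb p_a-\mb p_b)^\top$ is the orthogonal projection onto $\mb 1^\perp$. In particular $\sum_eK_er_e=n-1$.
\end{itemize}
\end{lemma}

\section{Problem Formulation and the Main Results}\label{sec:main}
We consider the model of \cite{Xi} without linearizing it.

\begin{definition}
The system of identical phase oscillators with stochastic disturbances is, in the rotating frame,
\begin{equation}\label{eq:sde}
d_i\,\dd\delta_i=\sum_{j=1}^nK_{ij}\sin(\delta_j-\delta_i)\,\dd t+b_i\,\dd B_i(t),\qquad \delta_i(0)=0.
\end{equation}
Here $\delta_i\in\R$ is the phase, $d_i,b_i>0$, and the $B_i$ are independent standard Brownian motions. The energy of a state is
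\[
H(\delta)=\sum_{(i,j)\in\mathcal E}K_{ij}\bigl(1-\cos(\delta_i-\delta_j)\bigr).
\]
\end{definition}

\begin{assumption}\label{ass}
The ratio $b_i^2/d_i$ has the same value $\beta>0$ at all nodes.
\end{assumption}

Under this assumption, the asymptotic variance of $\mb C^\top\delta$ in the linearization of \eqref{eq:sde} at $\mb 0$ is \cite{Xi}
\begin{equation}\label{eq:Q}
\mb Q=\tfrac\beta2\,\mb R^{-1/2}(\mb I-\mb\Pi)\mb R^{-1/2}=\tfrac\beta2\,\mb C^\top\mb L^\dagger\mb C,
\end{equation}
where $\mb\Pi$ is the orthogonal projection onto $\ker(\mb C\mb R^{1/2})$. Thus the linearized variance in the line $e$ is $\beta r_e/2$. In the nonlinear system the slips accumulate, and the relevant quantity is the growth rate
\[
\sigma_\beta^2(\mb c)=\lim_{t\to\infty}t^{-1}\operatorname{Var}\bigl(\mb c^\top\delta(t)\bigr),\qquad \mb c\in\R^n .
\]

\begin{definition}
A \emph{slip path} is a continuous map $\gamma:[0,1]\to\R^n$ with $\gamma(1)-\gamma(0)=2\pi\mb k$ for some $\mb k\in\Z^n$. Its \emph{slip vector} is $\mb k$, its \emph{height} is $\max_tH(\gamma(t))$, and it is \emph{nontrivial} if $\mb k$ is not a multiple of $\mb 1$. For $\mb c\ne\mb0$, let $\Gamma(\mb c)$ be the infimum of the heights of the slip paths with $\mb c^\top\mb k\ne0$. The \emph{barrier} of the line $e=(i,j)$ is $\Gamma_e=\Gamma(\mb e_i-\mb e_j)$. The barrier of the network is $\Gamma=\min_e\Gamma_e$.
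\end{definition}

\begin{theorem}\label{thm:rate}
Consider the system \eqref{eq:sde} with Assumption~\ref{ass}, with $\mathcal G$ and the $d_i$ fixed. For every $\mb c\neq\mb 0$ the limit $\sigma^2_\beta(\mb c)$ exists and is positive, and
\[
\lim_{\beta\to0}\tfrac\beta2\log\sigma^2_\beta(\mb c)=-\Gamma(\mb c).
\]
\end{theorem}

Asymptotics of this kind are classical in periodic homogenization \cite{Kozlov}, and a proof is included for completeness. The theorem shows that a line with a lower barrier loses its phase exponentially faster as $\beta\to0$. This leads to the following problem.

\begin{problem}\label{prob}
Given the network, estimate $\Gamma$, find a line with a low barrier, and describe the slip vectors of the low slip paths.
\end{problem}

We first state what the linearized variances achieve. Let $\rho$ be the least number such that the lines with $r_e\le\rho$ connect all nodes. It can be read off from the diagonal of \eqref{eq:Q}.

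\begin{theorem}\label{thm:bounds}
For every network and every line $e=(i,j)$ one has $2/r_e\le\Gamma_e\le2\lambda_{ij}$. Moreover,
\begin{equation}\label{eq:bounds}
\frac2\rho\le\Gamma\le2\lambda\le\frac{12\sqrt n}{\rho}.
\end{equation}
In particular, every line of a minimum cut satisfies $\Gamma_e\le6\sqrt n\,\Gamma$.
\end{theorem}

For a line in no cycle the two bounds on $\Gamma_e$ coincide, so on trees the variances rank the lines correctly. A separation into two groups has a slip vector with two distinct entries. In the presence of cycles the cheap slips can be entirely different.

\begin{theorem}\label{thm:universal}
Let $\Lambda$ be any subgroup of $\Z^\nu$, $\nu\ge1$, and let $g\ge1$. There exist a unit network, a partition of its nodes into nonempty sets $\mathcal V_0,\dots,\mathcal V_\nu$, and a level $E>0$ with the following properties. For $\mb y\in\Z^\nu$, let $\mb k(\mb y)$ be the vector equal to $0$ on $\mathcal V_0$ and to $y_l$ on $\mathcal V_l$.
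\begin{itemize}
\item[(i)] For every $\mb y\in\Lambda$ there is a slip path from $\mb 0$ with slip vector $\mb k(\mb y)$ and height at most $E/g$.
\item[(ii)] Every slip path of height at most $E$ has, up to a multiple of $\mb 1$, a slip vector $\mb k(\mb y)$ with $\mb y\in\Lambda$.
\end{itemize}
\end{theorem}

The main result is the next theorem.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following tasks are PSPACE-hard for unit networks, under deterministic polynomial-time reductions.
\begin{itemize}
\item[(i)] Given the network and a rational number $E>0$, distinguish $\Gamma\le n^{-c}E$ from $\Gamma\ge E$.
\item[(ii)] Given the network, find a line $e$ with $\Gamma_e\le n^c\,\Gamma$.
\end{itemize}
Conversely, the barriers of all lines of a unit network can be computed with error at most $2^{-n}$ in polynomial space.
\end{theorem}

\begin{remark}
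Unless $\mathrm P=\mathrm{PSPACE}$, the best approximation factor attainable in polynomial time therefore lies between $n^c$ and $6\sqrt n$. The lower bound applies to every efficiently computable metric, including variances, $\mathcal H_2$ norms, eigenvalues and minimum cuts. By Theorem~\ref{thm:rate}, it is a factor in the \emph{exponent} of the slip rate. The theorem concerns completed slips, not the first time at which a phase difference reaches $\pi/2$.
\end{remark}

The last result is unconditional. It limits every method that has to trace a nearly optimal path.

\begin{theorem}\label{thm:long}
There are an absolute constant $c>0$ and unit networks with arbitrarily large $n$ in which every nontrivial slip path of height at most $n^c\,\Gamma$ has length at least $2^{n^c}$.
\end{theorem}

\section{Case study}\label{sec:case}
The first two examples show that each of the estimates $2/\rho$ and $2\lambda$ can miss $\Gamma$ by a factor of order $\sqrt n$. The third illustrates Theorem~\ref{thm:universal}.

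\begin{example}
Join two hubs by $t\ge2$ internally disjoint paths. Each path has $t$ lines of strength $t$ and one weak line of strength $1$, so $n=t^2+2$. The weak lines form a cut and have $r_e\ge1/2$. Hence $2/\rho\le4$. A nontrivial slip vector must differ at the ends of a strong line or at the two hubs. These pairs have resistance at most $2/t$, so $\Gamma\ge t$ by Lemma~\ref{lem:elem}(i) below.

Now attach a new node by a line of strength $3$. This line has barrier $6$ and resistance $1/3$. The weak lines still have the largest linearized variance, although their barriers are at least $t$.
\end{example}

\begin{example}
Take a path with nodes $0,\dots,t^2$ and lines of strength $t$. Join each of the nodes $0,t,2t,\dots,t^2$ to one further node by a line of strength $1$. Then $\lambda\ge t$. Rotate the nodes $0,t,2t,\dots$ by $2\pi$ one after another, and interpolate linearly along the path. The path carries energy at most $2\pi^2$, and the weak lines at most $2$. Hence $\Gamma<22$ for all $t$.
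\end{example}

\begin{example}
Apply Theorem~\ref{thm:universal} to the group generated by $(1,2)$, and choose nodes $i_l\in\mathcal V_l$. Every separation into two groups needs height above $E$, while $\Gamma\le E/g$. The difference $\delta_{i_1}-\delta_{i_0}$ has barrier at most $E/g$, whereas
\[
(\delta_{i_2}-\delta_{i_0})-2(\delta_{i_1}-\delta_{i_0})
\]
has barrier at least $E$. For $g>1$ and weak disturbances, the parts $\mathcal V_1$ and $\mathcal V_2$ thus diffuse relative to $\mathcal V_0$ like gears with ratio $1:2$, although all oscillators and all lines are identical. A physical analogue with ratio $1:1$ is Giaever's superconducting transformer \cite{Giaever}.
\end{example}

\section{The Proofs}\label{sec:proofs}
\subsection{The Rate and the Variance Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mb D=\mathrm{diag}(d_i)$. The generator of \eqref{eq:sde} is
\[
\mathcal Af=\tfrac\beta2e^{2H/\beta}\,\nabla\cdot\bigl(e^{-2H/\beta}\mb D^{-1}\nabla f\bigr).
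\]
On the torus $\mathbb T=(\R/2\pi\Z)^n$ the process is ergodic, with invariant law $\mu=Z_\beta^{-1}e^{-2H/\beta}\dd\delta$. Since $\min H=0$, we have $\beta\log Z_\beta\to0$. We claim that
\begin{equation}\label{eq:var}
\sigma_\beta^2(\mb c)=\beta\min_{\chi\in C^\infty(\mathbb T)}\int\|\mb D^{-1/2}(\mb c+\nabla\chi)\|^2\,\dd\mu .
\end{equation}
By elliptic theory a smooth minimizer $\chi$ exists, and it solves $\mathcal A(\mb c^\top\delta+\chi)=0$. So $\mb c^\top\delta(t)+\chi(\delta(t))$ is a martingale, whose quadratic variation grows at the rate $\beta\|\mb D^{-1/2}(\mb c+\nabla\chi)\|^2$. As $\chi$ is bounded, ergodicity gives \eqref{eq:var}.

Let $E<\Gamma(\mb c)$. The form $\mb c^\top\dd\delta$ integrates to zero along every loop in the open set $\{H<\Gamma(\mb c)\}\subset\mathbb T$. On this set there is therefore a function with gradient $-\mb c$. Multiplying it by a cutoff gives $\chi\in C^\infty(\mathbb T)$, independent of $\beta$, with $\mb c+\nabla\chi=\mb 0$ on $\{H\le E\}$. Thus $\sigma^2_\beta(\mb c)\le C\beta Z_\beta^{-1}e^{-2E/\beta}$, with $C$ independent of $\beta$.

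Let $E>\Gamma(\mb c)$. Choose a smooth slip path $\gamma$ with $\mb c^\top\mb k\ne0$ and height below $E$. For $\mb a$ in a small ball, the path $\gamma+\mb a$ also has height below $E$, and for every $\chi$
\[
2\pi\,\mb c^\top\mb k=\int_0^1\bigl(\mb c+\nabla\chi(\gamma(t)+\mb a)\bigr)^\top\dot\gamma(t)\,\dd t .
\]
Apply the Cauchy--Schwarz inequality and integrate over $\mb a$. This bounds $\int_{\{H<E\}}\|\mb c+\nabla\chi\|^2\dd\delta$ below by a positive constant independent of $\chi$. Thus $\sigma^2_\beta(\mb c)\ge C'\beta Z_\beta^{-1}e^{-2E/\beta}$ with $C'>0$.
\end{proof}

\begin{lemma}\label{lem:elem}
Let $\gamma$ be a slip path of height at most $E$, with slip vector $\mb k$.
\begin{itemize}
\item[(i)] For any nodes $i,j$ one has $|e^{\mathrm i\gamma_i}-e^{\mathrm i\gamma_j}|^2\le2r_{ij}E$ along the path. If $k_i\ne k_j$, then $E\ge2/r_{ij}$.
\item[(ii)] The path $\gamma-\gamma(0)$ has height at most $4E$.
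\end{itemize}
\end{lemma}

\begin{proof}
We have $2H(\delta)=\sum K_{ab}|e^{\mathrm i\delta_a}-e^{\mathrm i\delta_b}|^2$, so Lemma~\ref{lem:res}(ii) gives the first inequality. If $k_i\ne k_j$, the two phases are antipodal at some time, and the left side then equals $4$. For (ii), write $1-\cos u=2\sin^2(u/2)$. The function $|\sin|$ is even and subadditive, and by Minkowski's inequality so is $\sqrt H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Lemma~\ref{lem:elem}(i) gives $\Gamma_e\ge2/r_e$. Rotating one side of a cut rigidly gives $\Gamma_e\le2\lambda_{ij}$. A nonconstant slip vector differs across some line with $r_e\le\rho$, so $\Gamma\ge2/\rho$. It remains to show that $\lambda\rho\le6\sqrt n$.

Put $\varepsilon=\rho/8$, and let $\mathcal N$ be a maximal set of nodes with mutual resistances at least $\varepsilon$. Suppose that $|\mathcal N|\ge2$. For $u\in\mathcal N$ let $f_u(a)=\max(\varepsilon/2-r_{ua},0)$. These functions have disjoint supports, and the triangle inequality gives $\sum_u|f_u(a)-f_u(b)|\le r_{ab}$. For $0<t<\varepsilon/2$ the set $\{f_u>t\}$ defines a cut, of strength at least $\lambda$. Integrating over $t$ and summing over $u$ yields
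\[
|\mathcal N|\,\lambda\varepsilon/2\le\sum_eK_er_e=n-1 .
\]
So $|\mathcal N|-1\le16n/(\lambda\rho)$, and this also holds if $|\mathcal N|=1$.

Let $\mb P$ be the orthogonal projection onto the span of the vectors $\mb p_u-\mb p_{u'}$ with $u,u'\in\mathcal N$. Each $\mb p_a$ is within distance $\sqrt\varepsilon$ of some $\mb p_u$. Hence
\[
r_{ab}\le\|\mb P(\mb p_a-\mb p_b)\|^2+4\varepsilon .
\]
By the definition of $\rho$ there is a cut, of strength $\lambda'\ge\lambda$, all of whose lines have $r_e\ge\rho$. Sum the last inequality over this cut with the weights $K_e$. By Lemma~\ref{lem:res}(iii), $\lambda'\rho\le|\mathcal N|-1+\lambda'\rho/2$. Therefore $(\lambda\rho)^2\le32n$.
\end{proof}

\subsection{From Lattices to Networks}
The other theorems pass through a discrete problem.

\begin{definition}
A \emph{lattice system} $\Sigma$ consists of an integer $q\ge2$ and integer matrices $\mb A,\mb Y,\mb Z$ with the same number of columns, where $\mb Y$ has $\nu\ge1$ rows. Its size $|\Sigma|$ is the sum of $q$, the dimensions of the matrices and the absolute values of their entries. A transition $(\mb y,\mb z)\to(\mb y',\mb z')$ between integer states is an \emph{$s$-step} if some integer vector $\mb v$ satisfies
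\[
\mb A\mb v\equiv\mb 0\pmod q,\quad \mb y'-\mb y=\mb Y\mb v,\quad \mb z'-\mb z=\mb Z\mb v,\quad \|\mb v\|^2,\|\mb z\|^2,\|\mb z'\|^2\le s .
\]
Let $\mathcal W(s)$ be the set of $\mb y\in\Z^\nu$ such that $(\mb y,\mb 0)$ can be reached from $(\mb 0,\mb 0)$ by $s$-steps.
\end{definition}

The reverse of an $s$-step is again an $s$-step.

\begin{proposition}\label{prop:real}
Given $\Sigma$ and integers $1\le s\le S$, one can construct in time polynomial in $|\Sigma|$ and $S$ a unit network, a partition $\mathcal V_0,\dots,\mathcal V_\nu$ into nonempty sets, and a rational $E\ge S^2/1600$ such that the following holds, with $\mb k(\mb y)$ as in Theorem~\ref{thm:universal}.
\begin{itemize}
\item[(i)] For each $\mb y\in\mathcal W(s)$ there is a slip path from $\mb 0$ with slip vector $\mb k(\mb y)$ and height at most $10^5Es/S$.
\item[(ii)] Every slip path of height at most $E$ has, up to a multiple of $\mb 1$, a slip vector $\mb k(\mb y)$ with $\mb y\in\mathcal W(S)$. If the path has finite length $\mathcal L$, then $(\mb y,\mb 0)$ can be reached by at most $8n\mathcal L$ $S$-steps.
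\end{itemize}
\end{proposition}

The idea is to store integers as winding numbers of cycles. A ladder whose cells have winding number zero forces its two rails to carry the same number of turns, and this imposes a linear equation. The equations have to be violated while the integers change. Many copies of the state are therefore kept, so that changing one copy is cheap while violating the equations for most pairs of copies is expensive.

\begin{proof}
We first build a network with integer strengths. Phases are measured in turns, $\mb x=\delta/2\pi$. We use
\begin{equation}\label{eq:cos}
8\operatorname{dist}(u,\Z)^2\le1-\cos2\pi u\le20u^2 .
\end{equation}

\emph{Step 1: the equations.} Take $N$ \emph{copies} $(\mb y_i,\mb z_i)$ of the state variables, with $N$ to be chosen below. To each pair $i<j$ belongs a \emph{block}, with its own variables $\eta,\mb v,\mb u$ and the equations
\begin{equation}\label{eq:block}
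\mb y_j-\mb y_i=\eta,\qquad \eta-\mb Y\mb v=\mb 0,\qquad \mb z_j-\mb z_i-\mb Z\mb v=\mb 0,\qquad \mb A\mb v-q\mb u=\mb 0 .
\end{equation}
Let $o$ be a common ground with $x_o=0$. By repeating variables, write each scalar equation of the last three groups as $\pm x_{c_1}\pm\dots\pm x_{c_t}=0$. Replace it by
\[
x_{\pi_l}-x_{\pi_{l-1}}=\pm(x_{c_l}-x_o),\qquad l=1,\dots,t,
\]
where $\pi_0=\pi_t=o$ and the other $\pi_l$ are new variables. In the first group, read each component of $\eta$ as its difference with $x_o$. The block now consists of $J$ equations of the form
\begin{equation}\label{eq:elem}
x_{a'}-x_a=x_{b'}-x_b,
\end{equation}
with $J$ polynomial in $|\Sigma|$. An $s$-step from copy $i$ to copy $j$ extends to an integer solution in which both sides of every equation \eqref{eq:elem} have absolute value at most $U=4s|\Sigma|$. Put $L=40JU^2S$.

\emph{Step 2: the network.} There is a node for $o$ and for each scalar variable. A \emph{wire} is a path of $N^2$ lines of strength $N^2$. Each block contributes the following parts, all with new interior nodes.
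\begin{itemize}
\item A \emph{pin} from $o$ to each variable of the block, including those of its two copies. A pin is a line of strength $1$.
\item A \emph{spring} from $o$ to each component of $\mb v$, $\mb z_i$ and $\mb z_j$. A spring consists of $S$ wires in series.
\item A \emph{ladder} for each equation \eqref{eq:elem}. It has two \emph{rails}, each of $L$ wires in series, with joints $a=a_0,\dots,a_L=a'$ and $b=b_0,\dots,b_L=b'$. For $0<l<L$, a \emph{rung} of strength $1$ joins $a_l$ to $b_l$.
\end{itemize}
Parallel pins are merged by adding their strengths, so $H$ is the sum of the energies of the blocks. The number $W_1$ of pins and rungs in one block does not depend on $N$. Set
\[
N=SW_1,\qquad E=N^2/1600 .
\]
Then $N\ge L-1>6$, and the network has polynomial size.

The wires alone form $\nu+1$ connected components. The component $\mathcal V_l$, $l\ge1$, consists of the $l$-th entries of all $\mb y_i$ and the rails between them. Every other node is joined to $o$ by wires, and these nodes form $\mathcal V_0$.

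\emph{Step 3: proof of (i).} A \emph{rest state} assigns to each block the integer solution belonging to an $s$-step, with linear interpolation along all rails and springs. Its pins carry no energy. Neither do its rungs, because $x_{a_l}-x_{b_l}=x_a-x_b\in\Z$. By \eqref{eq:cos}, a linearly interpolated chain of $t$ wires with end difference $u$ has energy at most $20u^2/t$. So the wires of one block have energy at most
\begin{equation}\label{eq:rest}
\frac{60s}S+\frac{40JU^2}L\le\frac{61s}S .
\end{equation}

Carry out an $s$-step by changing the copies one at a time, in the order $N,N-1,\dots,1$. At each stage a block $i<j$ carries either the given step or a trivial step with $\mb v=\mb 0$. Join successive rest states by straight segments. The quadratic bounds behind \eqref{eq:rest} are convex, so \eqref{eq:rest} holds along these segments. On each segment only $N-1$ blocks change, and each of their pins and rungs has energy at most $2$. The height is thus at most
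\[
\binom N2\frac{61s}S+2NW_1\le\frac{33N^2s}S\le\frac{10^5Es}S .
\]
A sequence of steps from $(\mb 0,\mb 0)$ to $(\mb y,\mb 0)$ gives in this way a path from $\mb x=\mb 0$ to $\mb x=\mb k(\mb y)$.

\emph{Step 4: proof of (ii), for heights up to $4E$.} Let $\gamma$ be a slip path of height at most $4E$. Subtract $\gamma(0)$, and then subtract the phase of $o$ from all phases. By Lemma~\ref{lem:elem}(ii) this gives a path $\mb x(t)$ from $\mb 0$ with $x_o=0$ and $H\le16E=N^2/100$.

A difference of $1/2$ across a line of a wire would cost $2N^2$. By continuity all these differences stay in $(-1/2,1/2)$. At the end of the path they are integers, hence zero, so $\mb x(1)=\mb k(\mb y)$ for some $\mb y\in\Z^\nu$. Also, by \eqref{eq:cos} and the Cauchy--Schwarz inequality, a chain of $t$ wires with end difference $u$ has energy at least $8u^2/t$ at all times.

Call a block \emph{good} at a given time if its energy is below $1/8$. In a good block, every variable and every difference across a rung is within $1/8$ of an integer. The end difference of every wire is smaller than $1/8$ in absolute value. Along a ladder, the numbers $x_{a_l}-x_{b_l}$, $0\le l\le L$, are then within $1/4$ of integers, and successive ones differ by less than $1/4$. They all round to the same integer, so the rounded variables satisfy \eqref{eq:elem}, and hence \eqref{eq:block}. The springs give $\|\mb v\|^2+\|\mb z_i\|^2+\|\mb z_j\|^2<S/64$, and rounding at most doubles an absolute value. Consequently, \emph{the rounded states of the two copies of a good block differ by an $S$-step.}

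Let $W$ be the total strength of the network. Divide $[0,1]$ into $T$ closed intervals, on each of which $\gamma$ has diameter at most $1/(32W)$ in the maximum norm. If $\gamma$ has length $\mathcal L$, we can take $T\le32W\mathcal L+1$. On each interval the energy of a block varies by at most $1/16$.

At the start of an interval, at most $0.16N^2$ blocks have energy $1/16$ or more. Some copy lies in at most $N/3$ of them. Choose such a copy as the \emph{leader} of the interval. All its other blocks are good throughout the interval. In particular its variables stay within $1/8$ of integers, and its rounded state is constant.

Consider the common endpoint of two successive intervals with different leaders. Since $2N/3<N-2$, some third copy forms a good block with each leader. So the rounded states of successive leaders are connected by at most two $S$-steps. The first of these states is $(\mb 0,\mb 0)$ and the last is $(\mb y,\mb 0)$. Hence $\mb y\in\mathcal W(S)$, with at most $64W\mathcal L$ steps.

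\emph{Step 5: unit strengths.} Replace each node by a complete unit network on $8W$ nodes, and each line of strength $K$ by $K$ distinct unit lines between the corresponding cliques. The cliques inherit the partition. States that are constant on the cliques keep their energy, so (i) is preserved.

Take a slip path of height at most $E$ in the new network. By Lemmas~\ref{lem:res}(i) and \ref{lem:elem}(i), nodes $a,b$ of one clique satisfy
\[
|e^{\mathrm i\gamma_a}-e^{\mathrm i\gamma_b}|^2\le E/(2W)<4 .
\]
The slip vector is therefore constant on each clique. Restrict the path to one node of each clique. By Minkowski's inequality over the $W$ lines between cliques, the energy of the restriction in the old network satisfies
\[
\sqrt{2H}\le\sqrt{2E}+\sqrt W\cdot2\sqrt{E/(2W)}=2\sqrt{2E}.
\]
Its height is at most $4E$, and Step 4 applies. Finally $n\ge8W$, so $64W\mathcal L\le8n\mathcal L$.
\end{proof}

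\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let the columns of $\mb Y$ generate $\Lambda$, let $\mb A$ and $\mb Z$ be zero rows, and let $q=2$. Then $\mathcal W(s)=\Lambda$ for all $s\ge1$. Apply Proposition~\ref{prop:real} with $s=1$ and $S=\lceil10^5g\rceil$.
\end{proof}

\subsection{From Computations to Lattices}
We start from the following problem. Given a Boolean circuit $F:\{0,1\}^{n_0}\to\{0,1\}^{n_0}$, decide whether $\mb 0$ is a periodic point of $F$. This problem is PSPACE-hard. To see this, encode the configurations of a halting polynomial-space machine by nonzero strings. Let $F$ send $\mb 0$ to the initial configuration, accepting configurations to $\mb 0$, rejecting ones to themselves, and the others to their successors.

\begin{proposition}\label{prop:code}
From $F$ one can construct in polynomial time an integer $\kappa\ge n_0$, a lattice system with $\nu=1$, and integers $s,S$ with $S=10^5\sqrt\kappa\,s$, such that the following holds. The number $\kappa$ is polynomial in the size of $F$, the numbers $|\Sigma|$ and $S$ are polynomial in $\kappa$, and:
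\begin{itemize}
\item[(i)] if $\mb 0$ is periodic, then $1\in\mathcal W(s)$;
\item[(ii)] if a state $(y,\mb 0)$ with $y\ne0$ can be reached from $(0,\mb 0)$ by $T$ $S$-steps, then $\mb 0$ is periodic, with period at most $\kappa T$.
\end{itemize}
\end{proposition}

We describe the construction and then prove a decoding lemma. Write $F$ with NAND gates, and add gates to compute a flag which is $1$ exactly on the input $\mb 0$. The \emph{transcript} of an input $\alpha$ is the vector $\tau=(\tau_0,\dots,\tau_\ell)$, where $\tau_0=1$ and the other entries list the values of all inputs and gates. The flag has index $*$. Over any field, the transcripts are exactly the solutions with $\tau_0=1$ of
\begin{equation}\label{eq:quad}
\tau_i^2=\tau_0\tau_i\ \text{ for all }i,\qquad \tau_0\tau_l=\tau_0^2-\tau_i\tau_j\ \text{ for each gate $l$ with inputs $i,j$}.
\end{equation}
Put
\[
\kappa=10^{12}(\ell+1)^4,\qquad h=40\kappa^7,\qquad s=h(\ell+1)^2,\qquad S=h\kappa/10 .
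\]
Choose a prime $q$ with $h\kappa^2<q\le2h\kappa^2$, and let $P=\{1,\dots,h\}\subset\F_q$. For a string $\alpha$ let $f_\alpha(p)=\sum_{i\ge1}\alpha_ip^i$. For $\tau\in\F_q^{\ell+1}$ define
\[
\phi(p,\tau)=\bigl(f_{(\tau_1,\dots,\tau_\ell)}(p),\ f_{\mathrm{in}(\tau)}(p),\ f_{\mathrm{out}(\tau)}(p)\bigr)\in\F_q^3,
\]
where $\mathrm{in}(\tau)$ and $\mathrm{out}(\tau)$ list the entries at the inputs and at the outputs of $F$. For $\mb w\in\F_q^3$ and $l=1,2,3$, let $\xi_l(p,\mb w)$ be the coefficient vector of the linear form $\tau\mapsto\phi_l(p,\tau)-w_l\tau_0$.

The vector $\mb v$ of the lattice system lists all entries of a table of integer matrices
\[
\mb M(p,\mb w)=\bigl(M_{ab}(p,\mb w)\bigr)_{0\le a,b\le\ell},\qquad p\in P,\ \mb w\in\F_q^3 .
\]
Its \emph{moments} at $p$ are the matrices $\sum_{\mb w}\mb M(p,\mb w)\,w_1^{j_1}w_2^{j_2}w_3^{j_3}$ over $\F_q$, for $j_1+j_2+j_3\le4\kappa$. The matrix $\mb A$, with entries in $[0,q)$, expresses the following linear conditions modulo $q$.
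\begin{itemize}
\item[(a)] Each $\mb M(p,\mb w)$ is symmetric, satisfies \eqref{eq:quad} with $M_{ab}$ in place of $\tau_a\tau_b$, and annihilates $\xi_l(p,\mb w)$ for $l=1,2,3$.
\item[(b)] Each entry of each moment agrees, as a function of $p\in P$, with a polynomial of degree at most $4\kappa^2$.
\end{itemize}
The vector $\mb z$ is indexed by $(p,\omega)\in P\times\F_q$. Over the integers we set
\[
\mb Y\mb v=\sum_{\mb w}M_{0*}(1,\mb w),\qquad
(\mb Z\mb v)(p,\omega)=\sum_{\mb w:\,w_3=\omega}M_{00}(p,\mb w)-\sum_{\mb w:\,w_2=\omega}M_{00}(p,\mb w).
\]
All these data can be computed in time polynomial in $\kappa$.

For an input $\alpha$ with transcript $\tau$, let $\mb v^\alpha$ be the table with $\mb M(p,\mb w)=\tau\tau^\top$ if $\mb w=\phi(p,\tau)$, and zero otherwise. It satisfies (a). It satisfies (b) because $\phi$ has degree at most $\ell\le\kappa$ in $p$. Let $\mb z^\alpha(p,\omega)$ be $1$ if $\omega=f_\alpha(p)$ and $0$ otherwise. Then
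\begin{equation}\label{eq:honest}
\|\mb v^\alpha\|^2\le s,\qquad \mb Z\mb v^\alpha=\mb z^{F(\alpha)}-\mb z^\alpha,\qquad
\mb Y\mb v^\alpha=\begin{cases}1,&\alpha=\mb 0,\\0,&\alpha\ne\mb 0.\end{cases}
\end{equation}

\begin{lemma}\label{lem:decode}
Let $\mb v$ satisfy (a), (b) and $\|\mb v\|^2\le S$. There are integers $c_\alpha$ with $\sum_\alpha|c_\alpha|\le\kappa$ such that $\mb v$ and $\sum_\alpha c_\alpha\mb v^\alpha$ have the same moments at every $p\in P$.
\end{lemma}

\begin{proof}
Let $P_0$ be the set of $p$ at which the squares of all entries of the matrices $\mb M(p,\cdot)$ sum to at most $\kappa$. Then $|P_0|\ge0.9h$. For $p\in P_0$ the set $\Omega_p=\{\mb w:\mb M(p,\mb w)\ne\mb 0\}$ has at most $\kappa$ elements. All entries lie in $[-\sqrt\kappa,\sqrt\kappa]$, so the matrices on $\Omega_p$ are also nonzero modulo $q$. Let $d=\max_{p\in P_0}|\Omega_p|$. If $d=0$, all moments vanish by (b), and we take $c_\alpha=0$. Assume $d\ge1$. We now compute in $\F_q$.

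\emph{Step 1: the support lies on a curve.} Choose a linear form $\zeta$ on $\F_q^3$ which is injective on every $\Omega_p$, $p\in P_0$. This is possible because fewer than $h\kappa^2<q$ hyperplanes have to be avoided. By (b) there are matrix polynomials $\mu_j(X)$ of degree at most $4\kappa^2$ with
\[
\mu_j(p)=\sum_{\mb w}\mb M(p,\mb w)\,\zeta(\mb w)^j,\qquad p\in P,\quad 0\le j\le 2\kappa .
\]
Let $\mathcal H(X)$ be the block Hankel matrix with the entry $\mu_{i+j}(X)_{ab}$ in row $(a,b,i)$ and column $j$, where $0\le i<\kappa$ and $0\le j\le d$.

Identify vectors in $\F_q^{d+1}$ with polynomials $g$ of degree at most $d$. For $p\in P_0$, the equation $\mathcal H(p)g=\mb 0$ reads
\[
\sum_{\mb w\in\Omega_p}\mb M(p,\mb w)\,g(\zeta(\mb w))\,\zeta(\mb w)^i=\mb 0,\qquad 0\le i<\kappa .
\]
By the Vandermonde determinant, it holds if and only if $g$ vanishes on $\zeta(\Omega_p)$. In particular, the first $d$ columns of $\mathcal H(p)$ are independent if and only if $|\Omega_p|=d$.

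We can thus select $d$ rows of $\mathcal H(X)$ whose minor $\Delta(X)$ in the first $d$ columns is a nonzero polynomial. Its degree is at most $4\kappa^3$, so $P_1=\{p\in P_0:\Delta(p)\ne0\}$ has at least $32\kappa^7$ elements. Append the row $(1,Y,\dots,Y^d)$ to the selected rows, and let $G(X,Y)$ be the determinant. Its coefficient of $Y^d$ is $\Delta(X)$. For $p\in P_1$ we have $|\Omega_p|=d$, and the selected rows have a one-dimensional kernel. This kernel contains both $G(p,\cdot)$ and the monic polynomial with the roots $\zeta(\Omega_p)$. Therefore
\begin{equation}\label{eq:G}
G(p,Y)=\Delta(p)\prod_{\mb w\in\Omega_p}\bigl(Y-\zeta(\mb w)\bigr),\qquad p\in P_1 .
\end{equation}

\emph{Step 2: the matrices are constant on each component of the curve.} Define polynomials $G_j$ and a matrix polynomial $\mb B$ by
\[
\frac{G(X,Y)-G(X,Y')}{Y-Y'}=\sum_{j<d}G_j(X,Y)\,Y'^{\,j},\qquad \mb B(X,Y)=\sum_{j<d}G_j(X,Y)\,\mu_j(X).
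\]
Both $G$ and the entries of $\mb B$ have total degree at most $5\kappa^3$. For $p\in P_1$ and $\mb w\in\Omega_p$, equation \eqref{eq:G} gives
\begin{equation}\label{eq:B}
\mb B(p,\zeta(\mb w))=\mb M(p,\mb w)\,\partial_YG(p,\zeta(\mb w)),\qquad \partial_YG(p,\zeta(\mb w))\ne0 .
\end{equation}

Let $G^{(1)},G^{(2)},\dots$ be the irreducible factors of $G$ in $\F_q[X,Y]$ that have positive degree in $Y$. Their leading coefficients in $Y$ divide $\Delta$, so they keep their degrees at each $p\in P_1$. Let $\mathcal C_t$ be the set of pairs $(p,\mb w)$ with $p\in P_1$, $\mb w\in\Omega_p$ and $G^{(t)}(p,\zeta(\mb w))=0$. By \eqref{eq:G}, the sets $\mathcal C_t$ partition the support over $P_1$, and each of them has at least one point over every $p\in P_1$.

Fix $t$ and an entry $(a,b)$. On $\mathcal C_t$ this entry takes at most $2\sqrt\kappa+1\le\kappa$ values. Some value $u$ is therefore taken at $32\kappa^6>(5\kappa^3)^2$ or more points. By \eqref{eq:B}, these points give distinct common zeros of $G^{(t)}$ and $B_{ab}-u\,\partial_YG$. By B\'ezout's theorem, $G^{(t)}$ divides the latter polynomial. By \eqref{eq:B} again, the entry equals $u$ on all of $\mathcal C_t$. Thus $\mb M$ has a constant nonzero value $\mb M_t$ on $\mathcal C_t$.

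\emph{Step 3: each component is a transcript.} By (a), the kernel of $\mb M_t$ contains $\xi_1(p,\mb w)=(-w_1,p,\dots,p^\ell)^\top$ for all $(p,\mb w)\in\mathcal C_t$. More than $\ell$ distinct nonzero values of $p$ occur, so the kernel projects onto the space of the last $\ell$ coordinates. As $\mb M_t\ne\mb 0$, the kernel has dimension $\ell$ and does not contain the unit vector of index $0$. Since $\mb M_t$ is symmetric, it follows that
\[
\mb M_t=c_t\,\tau\tau^\top,\qquad \tau_0=1,\quad c_t\neq0 .
\]
By (a), the vector $\tau$ solves \eqref{eq:quad}, so it is the transcript of an input $\alpha_t$. Also by (a), $\mb w=\phi(p,\tau)$ on $\mathcal C_t$.

Hence $\mb v$ and $\sum_tc_t\mb v^{\alpha_t}$ agree modulo $q$ over $P_1$. Both satisfy (b), and $|P_1|>4\kappa^2$, so their moments agree on all of $P$. Represent the $c_t$ by the integer entries $M_{00}(p,\mb w)$ at one $p\in P_1$. Then $\sum|c_t|\le\sum c_t^2\le\kappa$.
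\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
(i) Use the vectors $\mb v^\alpha$ in succession as $\alpha$ runs once around the orbit of $\mb 0$. By \eqref{eq:honest}, the intermediate values of $\mb z$ are $\mb z^\alpha-\mb z^{\mb 0}$, of squared norm at most $2h\le s$. The final state is $(1,\mb 0)$.

(ii) Let the steps use the vectors $\mb v_1,\dots,\mb v_T$, and let $\mb z_t=\mb Z(\mb v_1+\dots+\mb v_t)$. Let $c^{(t)}_\alpha$ be the integers given by Lemma~\ref{lem:decode} for $\mb v_t$. Put
\[
\Phi_t(\alpha)=\sum_{t'\le t}c^{(t')}_\alpha,\qquad \Psi_t(\alpha)=\sum_{\alpha':\,F(\alpha')=\alpha}\Phi_t(\alpha')-\Phi_t(\alpha).
\]
The equality of the moments and \eqref{eq:honest} give
\begin{equation}\label{eq:mom}
\sum_\omega\mb z_t(p,\omega)\,\omega^j\equiv\sum_\alpha\Psi_t(\alpha)f_\alpha(p)^j\pmod q,\qquad p\in P,\quad 0\le j\le4\kappa .
\end{equation}

We show by induction that $\|\Psi_t\|_1\le\kappa$, however large $t$ is. We have $\Psi_0=0$. If the bound holds for $t-1$, then $\|\Psi_t\|_1\le3\kappa$. Choose $p\in P$ such that $\|\mb z_t(p,\cdot)\|^2\le\kappa$ and $\alpha\mapsto f_\alpha(p)$ is injective on the support of $\Psi_t$. This is possible, since the first condition excludes at most $h/10$ points and the second at most $\binom{3\kappa}2n_0\le5\kappa^3$.

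Consider the difference between $\mb z_t(p,\cdot)$ and the function on $\F_q$ that places the mass $\Psi_t(\alpha)$ at $f_\alpha(p)$. This integer-valued function has $1$-norm at most $4\kappa$, so it has at most $4\kappa$ nonzero values. By \eqref{eq:mom} and the Vandermonde determinant it is zero modulo $q$. Since $q>4\kappa$, it is zero. Hence
\[
\|\Psi_t\|_1=\|\mb z_t(p,\cdot)\|_1\le\kappa ,
\]
which completes the induction.

For $t=T$ the last identity gives $\Psi_T=0$. Every point of the support of $\Phi_T$ therefore has a preimage under $F$ in this support. The support is finite, so $F$ permutes it. It has at most $\kappa T$ points.

The moments of degree zero give $\mb Y\mb v_t\equiv c^{(t)}_{\mb 0}\pmod q$. This is an equality of integers, because $|\mb Y\mb v_t|+|c_{\mb 0}^{(t)}|\le S+\kappa<q$. Thus $\Phi_T(\mb 0)=y\ne0$, and $\mb 0$ is periodic with period at most $\kappa T$.
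\end{proof}

\subsection{Hardness and Long Paths}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Apply Proposition~\ref{prop:real} to the system of Proposition~\ref{prop:code}. The resulting unit network has at most $\kappa^C$ nodes, for an absolute constant $C$. If $\mb 0$ is periodic, then $\Gamma\le E\kappa^{-1/2}$. Otherwise $\mathcal W(S)=\{0\}$, every slip path of height at most $E$ is trivial, and $\Gamma\ge E$. Any $c\le1/(2C)$ will do.

(ii) Let $t=\lceil E\kappa^{-1/4}\rceil$, so that $2\le t\le2E\kappa^{-1/4}$. Attach a complete unit network on $t$ nodes which has exactly one node in common with the network of (i). A slip path of the union restricts to each part without an increase in height. A slip path of one part extends to the union with the same height, by moving the other part rigidly. So each line keeps the barrier that it has in its own part. By Theorem~\ref{thm:bounds}, the new lines have barriers between $t$ and $2t$.

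If $\mb 0$ is periodic, every new line has $\Gamma_e\ge\kappa^{1/4}\Gamma$. If not, every old line has $\Gamma_e\ge\kappa^{1/4}\Gamma/4$. The number of nodes is still polynomial in $\kappa$, so $n^c<\kappa^{1/4}/4$ for a small absolute $c$. A line with $\Gamma_e\le n^c\Gamma$ is then old if and only if $\mb 0$ is periodic.

For the last statement, discretize each circle into $Q$ equally spaced points, and allow the moves $\{-1,0,1\}^n$ on the resulting grid. A slip path rounds to a closed walk with the same slip vector, and a closed walk interpolates to a slip path. Either operation changes the height by $O(m/Q)$. This is below $2^{-n-2}$ for a suitable $Q=2^{O(n)}$.

A closed walk with $k_i\ne k_j$ decomposes into cycles, and one of them also has $k_i\ne k_j$. This cycle has at most $Q^n$ moves. It can be guessed move by move in polynomial space, by storing its starting point, its current lift to $\Z^n$ and a counter, and evaluating $H$ to $O(n)$ bits. Savitch's theorem and a binary search over the height finish the proof.
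\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Use the network from part (i) of the previous proof for the counter $F(\alpha)=\alpha+1$ modulo $2^{n_0}$. Then $\kappa$ and $n$ tend to infinity with $n_0$ and are polynomially bounded in it, and $\Gamma\le E\kappa^{-1/2}$. The point $\mb 0$ has period $2^{n_0}$. By Propositions~\ref{prop:real}(ii) and \ref{prop:code}(ii), a nontrivial slip path of height at most $E$ and length $\mathcal L$ satisfies $2^{n_0}\le8\kappa n\mathcal L$. The claim follows for a small $c$ and all large $n_0$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For identical oscillators under weak disturbances with a uniform disturbance-damping ratio, the linearized variances determine the exponent of the largest slip rate within a factor of order $\sqrt n$. Unless $\mathrm P=\mathrm{PSPACE}$, no efficient method reduces this factor to $n^{o(1)}$ on all networks. The obstruction comes from the cycles: their winding numbers can be made to obey arbitrary linear equations, so that the cheapest slip has to carry out a long computation.

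The optimal exponent, between $c$ and $1/2$, is not determined here. It also remains to be seen how well the vulnerable lines can be identified in planar networks, and in networks of bounded degree, to which the constructions of this paper do not apply.

\begin{thebibliography}{99}
\bibitem{BergenHill} A.~R. Bergen and D.~J. Hill, \emph{A structure preserving model for power system stability analysis}, IEEE Trans. Power Appar. Syst., 100 (1981), pp.~25--35.
\bibitem{DeVille} L.~DeVille, \emph{Transitions amongst synchronous solutions in the stochastic Kuramoto model}, Nonlinearity, 25 (2012), pp.~1473--1494.
\bibitem{Giaever} I.~Giaever, \emph{Magnetic coupling between two adjacent type-II superconductors}, Phys. Rev. Lett., 15 (1965), pp.~825--827.
\bibitem{GKMRW} V.~Guruswami, Karthik C.~S., P.~Manurangsi, X.~Ren, and K.~Wu, \emph{On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results}, arXiv:2312.17140.
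\bibitem{HairSahai} I.~M. Hair and A.~Sahai, \emph{Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$}, arXiv:2608.14529.
\bibitem{Hindes} J.~Hindes and I.~B. Schwartz, \emph{Rare slips in fluctuating synchronized oscillator networks}, Chaos, 28 (2018); arXiv:1805.09718.
\bibitem{HO} S.~Hirahara and N.~Ohsaka, \emph{Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems}, arXiv:2401.00474.
\bibitem{Kozlov} S.~M. Kozlov, \emph{Geometric aspects of averaging}, Russian Math. Surveys, 44 (1989), pp.~91--144.
\bibitem{KudriaLuo} S.~Kudria and J.~Luo, \emph{Hardness of unique shortest vectors and bounded distance decoding}, arXiv:2611.09497.
\bibitem{LP} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.
\bibitem{Middleton} A.~A. Middleton, \emph{Computational complexity of determining the barriers to interface motion in random systems}, Phys. Rev. E, 59 (1999); arXiv:cond-mat/9902203.
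\bibitem{Savitch} W.~J. Savitch, \emph{Relationships between nondeterministic and deterministic tape complexities}, J. Comput. System Sci., 4 (1970), pp.~177--192.
\bibitem{Schafer} B.~Sch\"afer, M.~Matthiae, X.~Zhang, M.~Rohden, M.~Timme, and D.~Witthaut, \emph{Escape routes, weak links, and desynchronization in fluctuation-driven networks}, Phys. Rev. E, 95 (2017), 060203.
\bibitem{Tyloo} M.~Tyloo, R.~Delabays, and P.~Jacquod, \emph{Noise-induced desynchronization and stochastic escape from equilibrium in complex networks}, Phys. Rev. E, 99 (2019), 062213.
\bibitem{Xi} K.~Xi, Z.~Wang, A.~Cheng, H.~X. Lin, J.~H. van Schuppen, and C.~Zhang, \emph{Synchronization of coupled phase oscillators with stochastic disturbances and the cycle space of the graph}, arXiv:2201.07213.
\end{thebibliography}
\end{document}
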